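# Tight Regret Bounds for Online Imitation Learning without Convexity or Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online imitation learning (OIL) with an arbitrary policy class. Lavington, Vaswani and Schmidt (2022) proved that DAGGER, viewed as follow-the-leader (FTL), has regret at most $CH$, where $C$ bounds the loss and $H=1/(1-\gamma)$. Their theorem needs no convexity, but the class must contain the expert and every update must be exact. We remove both requirements for bounded losses that dominate a multiple of the squared Hellinger distance. We determine the worst-case regret of FTL up to universal constants, as a function of the horizon and the best cumulative loss in the class. We then prove one bound that covers misspecification, regularization and optimization error together. It shows that follow-the-regularized-leader (FTRL) with any constant step size has constant regret under every parameterization that contains the expert. It also shows that a fixed optimization error $\xi$ costs order $H^2\xi\log T$, which is tight. The analysis extends to limited memory and sampled losses.

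## 1 Introduction

In online imitation learning, an agent repeatedly runs its policy, asks an expert about the states it visited, and updates. DAGGER (Ross et al., 2011) refits the policy to all the data collected so far, and is therefore an instance of FTL. Its classical analysis needs losses that are strongly convex in the policy parameters. Yan et al. (2021) obtain fast rates for regularized methods when the losses are only convex and smooth. Neither condition holds for neural policies.

Lavington et al. (2022) found an argument that avoids the parameters altogether. If the learner matches the expert exactly on every state distribution seen so far, each round extends its agreement with the expert by one time step. The regret is then a geometric series. This induction stops at the first nonzero training error, so it does not cover a misspecified class, a regularizer, an approximate solver or a finite sample. Those authors ask whether FTRL has a parameterization-free guarantee, and how inexact optimization and limited memory affect the two algorithms.

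We replace the induction by an inequality that holds for every sequence of policies. Each policy is assigned a random time at which it departs from a common expert trajectory. If a new policy departs no later than an old one, the old policy's data expose the error, and the new policy pays training loss. We then show that a sequence with many early departures must contain many such pairs.

### 1.1 Contributions

**Follow-the-Leader.** Let $L^*$ be the best cumulative loss in the class. For the zero-one or total variation loss, the worst-case regret of FTL is
$$
\Theta\!\left(H\left[1+L^*+\frac{L^*\ln H}{\ln(2+L^*\ln H)}\right]\right).
$$
Theorem 3.1 gives the result for general divergences. There is no dependence on the number of rounds or on the size or geometry of the class. Once $L^*$ exceeds a fixed positive power of $H$, no algorithm that plays policies from the class improves on FTL by more than a constant factor.

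**Follow-the-Regularized-Leader.** Theorem 4.1 covers approximate FTRL with arbitrary nonnegative regularizers. It gives the earlier bound $CH$ when all error terms vanish. It also gives constant regret for nonconvex FTRL, which answers the first open question of Lavington et al. (2022).

**Inexact updates, memory and samples.** We find the order of the regret caused by a fixed optimization tolerance (Corollary 4.2 and Proposition 5.1). We also treat training on any recent window of data (Theorem 4.3) and on sampled states (Corollary 4.4).

## 2 Problem Formulation

Consider a Markov decision process with standard Borel state and action spaces and discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. A policy $\pi$ has occupancy measure
$$d^\pi=(1-\gamma)\sum_{h\ge0}\gamma^h\Pr\nolimits^\pi(s_h\in\cdot).$$
The expert $\pi_e$ is a fixed policy, which may be stochastic. The learner's class is $\{\pi_w:w\in\mathcal W\}$, where $\mathcal W$ is an arbitrary set.

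For a divergence $D$, write $D_w(s)=D(\pi_w(\cdot|s),\pi_e(\cdot|s))$. Define $\mathrm{Hel}_w(s)$ in the same way from the squared Hellinger distance $\mathrm{Hel}(p,q)=1-\int\sqrt{dp\,dq}$. The following assumption is in force throughout.

**Assumption 2.1.** There are $C>0$ and $\kappa\in[1,\infty]$ such that, for all $w$ and $s$,
$$0\le D_w(s)\le C,\qquad \mathrm{Hel}_w(s)\le\kappa D_w(s)/C .$$

The zero-one, total variation and squared Hellinger losses have $C=\kappa=1$. A bounded KL divergence, in either direction, has $\kappa=\max\{1,C/2\}$. This includes a bounded squared loss between the means of Gaussian policies with identity covariance.

We use the convention $\infty\cdot0=0$. Thus $\kappa=\infty$ says only that $D$ vanishes nowhere but at the expert's action distribution, which is the setting of Lavington et al. (2022).

### 2.1 Reduction to Online Optimization

In round $t$ the learner chooses $w_t$, runs $\pi_t=\pi_{w_t}$, and receives the function
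$$l_t(w)=\mathbb E_{s\sim d^{\pi_t}}D_w(s).$$
The initial point $w_1$ is arbitrary. The cumulative loss, the best loss in hindsight and the regret are
$$
L_T=\sum_{t=1}^Tl_t(w_t),\qquad L_T^*=\inf_{w}\sum_{t=1}^Tl_t(w),\qquad R(T)=L_T-L_T^*.
$$
Our upper bounds control $L_T\ge R(T)$, and our lower bounds are on $R(T)$. The letter $c$ denotes a positive universal constant whose value may change between statements.

## 3 Follow-the-Leader

FTL chooses $w_{t+1}\in\arg\min_w\sum_{i\le t}l_i(w)$, breaking ties arbitrarily. Its worst-case behavior is described by the function
$$
\Lambda(\beta)=1+\beta+\frac{\beta\ln H}{\ln(2+\beta\ln H)} .
$$
Both results of this section are proved in Appendix C.

**Theorem 3.1 (FTL, arbitrary policy class).**

(a) Every run of FTL satisfies, for all $T$,
$$R(T)\le L_T\le c\,CH\,\Lambda(\kappa L_T^*/C).$$

(b) For all $H\ge2$, $C>0$, $1\le\kappa<\infty$ and $B\ge0$, there are an instance, a number of rounds $T$ and a run of FTL with
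$$L_T^*\le B\qquad\text{and}\qquad R(T)\ge c^{-1}CH\,\Lambda(\kappa B/C).$$

For finite $\kappa$, FTL is therefore a no-regret algorithm whenever $L_T^*=o(T)$. Writing $\beta=\kappa L_T^*/C$, the theorem has three notable consequences:

- The realizable rate $O(CH)$ persists in the worst case exactly when $\beta=O(1/\ln H)$.
- At $\beta=1$, the worst-case regret is of order $CH\ln H/\ln\ln H$ for large $H$.
- When $\beta\ge H^a$ for a fixed $a>0$, it is of order $\kappa HL_T^*$.

In the last case FTL is optimal among *proper* algorithms, meaning those that run a member of the class in each round.

**Proposition 3.2 (Proper algorithms).** For all $H,C,\kappa,B$ as in Theorem 3.1(b), there are an instance and a $T$ for which every sequence $w_1,\dots,w_T\in\mathcal W$ has $L_T^*=B$ and $R(T)=\kappa(H-1)B$.

This proposition is a quantitative variant of the linear lower bound of Li and Zhang (2022). We include it as a benchmark for Theorem 3.1.

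## 4 Follow-the-Regularized-Leader

Let $r_t:\mathcal W\to[0,\infty)$ be arbitrary regularizers, which may depend on the past. Set
$$
F_t=\sum_{i=1}^t(l_i+r_i),\qquad \Phi_t=\inf_wF_t(w),\qquad F_0=\Phi_0=0 .
$$
FTRL with tolerances $\xi_t\ge0$ chooses any $w_t$ such that
$$
F_{t-1}(w_t)\le\Phi_{t-1}+\xi_t,\qquad t\ge2. \tag{1}
$$
FTL is the case $r_t=0$ and $\xi_t=0$. For an integer $N\ge1$, let
$$\omega_N=1+\frac{\ln H}{\ln(N+1)}.$$
The results of this section are proved in Appendix B.

**Theorem 4.1 (FTRL, nonconvex, misspecified and inexact).** Suppose (1) holds. For every $T$, every integer $N\ge1$ and every $\theta\in(0,1]$,
$$
L_T\le(1+\theta)NCH+\frac{c\,\kappa H}{\theta^3}\left[\omega_N\Phi_T+\sum_{t=2}^T\frac{NH}{t+NH}\,\xi_t\right].
$$

The parameters $N$ and $\theta$ belong to the analysis and are not used by the algorithm.

For exact FTL with a class containing the expert, the bracket is zero. Taking $N=1$ and $\theta\to0$ gives $R(T)\le C/(1-\gamma)$, even if $\kappa=\infty$. This is Theorem 3.1 of Lavington et al. (2022), with the uniform bound on $D$ in place of their maximal per-step expected divergence.

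**Corollary 4.2 (Expressive classes).** Suppose that $\pi_{w_e}=\pi_e$ for some $w_e\in\mathcal W$, and that $\xi_t\le\xi$ for all $t$. Then
$$
R(T)\le2CH+c\,\kappa H\ln(2H)\sum_{t=1}^Tr_t(w_e)+c\,\kappa H^2\xi\ln(1+T/H).
$$

Consider the proximal regularizers $r_t(w)=\frac{\sigma_t}{2}\|w-w_t\|^2$, with step size $\eta_t=1/\sum_{i\le t}\sigma_i$. A constant step size $\eta$ gives $\sum_tr_t(w_e)=\|w_e-w_1\|^2/(2\eta)$. So for finite $\kappa$, exact FTRL has constant regret for every $\eta>0$, with no convexity or smoothness. On a bounded parameter set, $\eta_t\propto t^{-1/2}$ gives regret $O(\sqrt T)$.

**Solving the subproblem approximately.** Suppose the averaged objective $F_{t-1}/(t-1)$ is minimized to accuracy $\zeta_t$. With $N=\theta=1$, Theorem 4.1 charges at most $c\kappa H^2\sum_t\zeta_t$ for this. Summable errors thus preserve constant regret, and vanishing errors preserve sublinear regret, whichever solver is used.

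**Limited memory.** The next result assumes no update rule. Let
$$
\epsilon_t=\min_{1\le j<t}\ \frac1{t-j}\sum_{i=j}^{t-1}l_i(w_t)
$$
be the average loss of $w_t$ on its most favorable window of recent rounds.

**Theorem 4.3 (Arbitrary replay windows).** For every sequence $w_1,\dots,w_T$ and every $\theta\in(0,1]$,
$$
L_T\le(1+\theta)CH+\frac{c\,\kappa H^2}{\theta^3}\sum_{t=2}^T\epsilon_t .
$$

An average of the losses $l_i(w_t)$ with weights nondecreasing in $i$ is a mixture of window averages, so it is at least $\epsilon_t$. The theorem therefore covers sliding windows, exponential forgetting, and training on the last round alone.

**Sampled losses.** Suppose now that round $t$ supplies only $M$ independent states from $d^{\pi_t}$.

**Corollary 4.4 (Finite samples).** Let $\mathcal W$ be finite and $\kappa<\infty$.

(a) Let $\hat l_t(w)$ be the average of $D_w$ over the states sampled in round $t$. Suppose (1) holds with $\hat l_t$ in place of $l_t$ and with deterministic tolerances. Then
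$$
\mathbb EL_T\le2CH+c\,\kappa H\left[\ln(2H)\min_w\mathbb EF_T(w)+\sum_{t=2}^T\frac{H}{t+H}\Big(\xi_t+\frac{C\ln|\mathcal W|}{M}\Big)\right].
$$

(b) Suppose the class contains the expert, each sampled state is labeled by one action drawn from the expert, and $w_t$ maximizes the likelihood of all earlier labels. Take $D=\mathrm{Hel}$. With probability at least $1-\delta$, for all $T$,
$$
L_T\le2H+c\,H^2\,\frac{\ln(|\mathcal W|/\delta)}{M}\ln(1+T/H).
$$

## 5 Hard Instances

All our lower bounds use one family of MDPs, which we call *ladders*. By rescaling $D$ we may take $C=1$. A ladder is specified by a random type $z$ with finite support, exit levels $\tau_u(z)\in\{0,1,\dots,\infty\}$ for $1\le u\le U$, and numbers $b_{i,u}\in[0,1]$.

- **States.** There are rungs $(z,h)$ for $h\ge0$ and absorbing traps $\bot_1,\dots,\bot_U$. The initial state is $(z,0)$.
- **Actions.** From $(z,h)$, the actions $0$ and $\star$ lead to $(z,h+1)$. An action $u\in\{1,\dots,U\}$ leads to $\bot_u$.
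- **Policies.** The expert always plays $0$. The class consists of $\pi^1,\dots,\pi^U$. Policy $\pi^u$ plays $u$ at $(z,\tau_u(z))$ and $0$ on the other rungs. In trap $\bot_i$ it plays $\star$ with probability $b_{i,u}$, and $0$ otherwise.
- **Divergence.** We take $D(p,q)=\kappa^{-1}\mathrm{TV}(p,q)+(1-\kappa^{-1})|p(\star)-q(\star)|$. This satisfies Assumption 2.1 because $\mathrm{Hel}\le\mathrm{TV}$.

Under $\pi^i$ and given $z$, each rung $h\le\tau_i$ has occupancy $\gamma^h/H$, and the trap has occupancy $\gamma^{\tau_i+1}$. The loss of $\pi^u$ on the rollout of $\pi^i$ is therefore
$$
\frac{\mathbb E[\gamma^{\tau_u}\mathbf 1\{\tau_u\le\tau_i\}]}{\kappa H}+b_{i,u}\,\mathbb E\gamma^{\tau_i+1}. \tag{2}
$$
Different choices of exit levels give Theorem 3.1(b), Proposition 3.2 and the following result (Appendix C).

**Proposition 5.1 (Cost of inexact updates).** For all $H\ge2$, $C>0$, $1\le\kappa<\infty$, $\xi>0$ and $T$, there is an instance whose class contains the expert, and a run of FTL with tolerance $\xi$, such that
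$$
R(T)\ge\frac{\kappa H^2\xi}{32}\left\lfloor\log_4\frac{T}{1+\kappa H^2\xi/C}\right\rfloor .
$$

The last term of Corollary 4.2 is thus tight for large $T$. The same run has $\sum_t\epsilon_t\le\xi(1+\ln T)$, so the factor $\kappa H^2$ in Theorem 4.3 is also tight.

## 6 Other Related Work

The closest result is the FTL theorem of Lavington et al. (2022). We know of no earlier extension of it to nonzero training error for arbitrary classes and MDPs. For convex smooth losses, their FTRL theorems and those of Yan et al. (2021) give regret growing like $\sqrt{L_T^*}$. Proposition 3.2 rules out that rate in our generality.

Li and Zhang (2022, 2024) obtain sublinear regret under misspecification by mixing policies at each state, which leaves the class. Their oracle-efficient methods use a separator set or an explorative distribution. Training error can also be converted to on-policy error under coverability (Xie et al., 2023; Foster, Han, Qian and Rakhlin, 2024). We need no coverage condition.

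Foster, Block and Misra (2024) and Rohatgi et al. (2025) analyze behavior cloning from expert trajectories, with and without realizability. Recent work examines when interaction helps with noisy experts (Sriraman et al., 2026), with value function classes (Viano et al., 2026), and under reward-dependent misspecification (Zhang et al., 2026). These results concern other algorithms or feedback models.

Several of our tools have precedents:

- Accounting by the first mistake appears in Ross and Bagnell (2010).
- Stopping likelihood ratios by means of the Hellinger process is classical (Jacod and Shiryaev, 2003). Goel et al. (2026) use Hellinger-based stopping in imitation learning.
- Inequality (6) below is a windowed form of the be-the-leader argument (Kalai and Vempala, 2005).
- Counting order violations at every scale, and hiding them at a random scale in a lower bound, come from monotonicity testing (Ergün et al., 2000; Belovs, 2018).
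- Identity (4) is a relative of Boole's formula for the level sets of $\sum_p(x-p)^{-1}$, and we claim no novelty for it.
- The covering in Appendix B.4 follows the usual proof of one-sided maximal inequalities. The concentration arguments in Appendix B.5 are standard (see Zhang, 2006).

## 7 Discussion

The parameterization-free guarantee for DAGGER survives misspecification, regularization and approximate optimization. The bounds are tight for exact FTL at every level of misspecification, and for a fixed tolerance when $T$ is large.

Three limitations remain. (i) We do not claim tightness for every tolerance schedule, or that the sampling bounds are optimal. (ii) Condition (1) concerns the global FTRL objective, which may be hard to minimize. Reformulations that share only its stationary points need not satisfy it. (iii) The expert must be the same in every round, which excludes the alternating gridworld of Lavington et al. (2022).

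# Supplementary Material

**Organization of the appendix.** Appendix A defines inversions. Appendix B proves the results of Section 4. Appendix C proves those of Sections 3 and 5.

## A Definitions

For a sequence $\tau_1,\dots,\tau_T\in\{0,1,\dots,\infty\}$, put
$$x_t=\gamma^{\tau_t},\qquad W=\sum_tx_t,$$
where $\gamma^\infty=0$. A pair $i<t$ is an *inversion* if $\tau_i\ge\tau_t$. In particular, ties are inversions. Define
$$v(i,t)=x_t\mathbf 1\{\tau_i\ge\tau_t\}.$$
A sequence without inversions is strictly increasing, so it has $W\le H$. We use the convention $0\ln0=0$.

## B Proofs for Section 4

### B.1 Departure Times

**Lemma B.1.** Fix $w_1,\dots,w_T$ and $\theta\in(0,1]$. There are random times $\tau_1,\dots,\tau_T$ on a common probability space such that, for all $t$ and all $i<t$,
$$
\text{(a)}\ \ l_t(w_t)\le(1+\theta)C\,\mathbb Ex_t,\qquad
\text{(b)}\ \ \mathbb Ev(i,t)\le\frac{128\,\kappa H}{\theta^2C}\,l_i(w_t).
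$$

*Proof.* Draw one expert trajectory $s_0,a_0,s_1,\dots$ and independent uniform variables $U_0,U_1,\dots$ on $(0,1)$. Let $\mathcal F_h$ be generated by $s_h$ and $(s_k,a_k,U_k)_{k<h}$.

Let $\varrho_t(s,\cdot)$ be the density, with respect to $\pi_e(\cdot|s)$, of the absolutely continuous part of $\pi_t(\cdot|s)$. Set
$$Q^t_h=\sqrt{\varrho_t(s_h,a_h)},\qquad Y^t_h=\prod_{k<h}Q^t_k.$$
For every nonnegative function $f$ of $(s_0,\dots,s_h)$,
$$
\mathbb E[Q^t_h|\mathcal F_h]=1-\mathrm{Hel}_{w_t}(s_h),\qquad
\mathbb E[(Q^t_h)^2|\mathcal F_h]\le1,\qquad
\mathbb E[(Y^t_h)^2f]\le\mathbb E^{\pi_t}f. \tag{3}
$$
Put $\alpha=24/\theta^2$, $\phi_t=\max\{D_{w_t}/C,\mathrm{Hel}_{w_t}\}$ and $g_t=\min\{1,\alpha\phi_t\}$. Define
$$
\tau_t=\inf\{h\ge0:\ U_h\le g_t(s_h)\ \text{ or }\ Y^t_{h+1}<1/2\}.
$$
The event $\{\tau_t\ge h\}$ belongs to $\mathcal F_h$, and $Y^t_h\ge1/2$ on it. Below we drop the index $t$ from $Q,Y,\phi,g$, and write $\mathrm{Hel}$ for $\mathrm{Hel}_{w_t}$.

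*Part (a).* Fix $h$. Let $S_k=\prod_{j<k}(1-g(s_j))$, and put
$$
p=1-\mathbb ES_{h+1}=\sum_{k\le h}\mathbb E[S_kg(s_k)],\qquad
q=1-\mathbb E^{\pi_t}S_{h+1}=\sum_{k\le h}\mathbb E^{\pi_t}[S_kg(s_k)].
$$
Then $p\le\Pr(\tau_t\le h)$. Also $q\ge\mathbb E^{\pi_t}g(s_h)\ge\mathbb E^{\pi_t}D_{w_t}(s_h)/C$. We show that $q\le(1+\theta)p$.

The definition of $g$ gives $(1-g)\mathrm{Hel}\le g/\alpha$. Telescoping, and then using (3) and Cauchy–Schwarz,
$$
\begin{aligned}
1-\mathbb E[S_{h+1}Y_{h+1}]
&=\sum_{k\le h}\mathbb E\big[S_kY_k\,\big(g+(1-g)\mathrm{Hel}\big)(s_k)\big]\\
&\le(1+1/\alpha)\sum_{k\le h}\mathbb E[S_kY_kg(s_k)]
\le(1+1/\alpha)\sqrt{pq}.
\end{aligned}
$$
Since $Y\le(1+Y^2)/2$, (3) shows that the left side is at least $(p+q)/2$.

If $p=0$, this forces $q=0$. Otherwise $r=q/p$ satisfies $(1+r)^2\le4(1+1/\alpha)^2r$, and hence
$$(r-1)^2/r\le12/\alpha=\theta^2/2.$$
The left side is increasing for $r\ge1$ and is at least $\theta^2/2$ at $r=1+\theta$. Thus $q\le(1+\theta)p$.

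We have shown that $\mathbb E^{\pi_t}D_{w_t}(s_h)\le(1+\theta)C\Pr(\tau_t\le h)$. Multiplying by $(1-\gamma)\gamma^h$ and summing over $h$ gives (a).

*Part (b).* Let $\sigma=\min\{\tau_i,\tau_t\}$ and
$$G=\sum_h\gamma^h\,\mathbb E[\mathbf 1\{\sigma\ge h\}\phi(s_h)].$$
We have $\mathbf 1\{\sigma\ge h\}\le4(Y_h^i)^2$. So (3) and Assumption 2.1 give $G\le4\kappa H\,l_i(w_t)/C$.

Let $V_h=(1-Y_h)_+^2$ and $y=\min\{Y_h,1\}$. By (3),
$$
\mathbb E[V_{h+1}|\mathcal F_h]\le\mathbb E[(1-yQ_h)^2|\mathcal F_h]\le(1-y)^2+2y\,\mathrm{Hel}(s_h)\le V_h+2\phi(s_h).
$$
With $\mu_h=\mathbb E[\mathbf 1\{\sigma\ge h\}V_h]\in[0,1]$, it follows that
$$
\mathbb E[\mathbf 1\{\sigma=h\}V_{h+1}]\le\mu_h-\mu_{h+1}+2\,\mathbb E[\mathbf 1\{\sigma\ge h\}\phi(s_h)].
$$
Because $\mu_0=0$, we have $\sum_h\gamma^h(\mu_h-\mu_{h+1})\le0$. Therefore
$$\sum_h\gamma^h\,\mathbb E[\mathbf 1\{\sigma=h\}V_{h+1}]\le2G.$$

On the event $\{\tau_t=h\le\tau_i\}$ we have $\sigma=h$, and either $U_h\le g(s_h)$ or $V_{h+1}>1/4$. The first case contributes at most $\alpha G$ to $\mathbb Ev(i,t)$, and the second at most $8G$. Since $\alpha+8\le32/\theta^2$, part (b) follows. ∎

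### B.2 Ties Force Inversions

**Lemma B.2.** For a sequence $\tau_1,\dots,\tau_n$, let $m_h=|\{j:\tau_j=h\}|$. Then
$$
\sum_{h<\infty}\gamma^hm_h\ln m_h\le4\sum_{j<k}\frac{v(j,k)}{k-j}.
$$

*Proof.* Fix $h$ with $m=m_h\ge2$. Let $P=\{p_1<\dots<p_m\}$ be the positions with value $h$. For real $x$, define
$$
f_-(x)=\sum_{p\in P,\ p<x}\frac1{x-p},\qquad f_+(x)=\sum_{p\in P,\ p>x}\frac1{p-x}.
$$
We first show that
$$
\int_{p_1}^{p_m}\min\{f_-,f_+\}\,dx=m\ln m. \tag{4}
$$
Let $\chi(x)=\prod_{p\in P}(x-p)$. On $(p_k,p_{k+1})$, the function $f_--f_+=\chi'/\chi$ decreases from $+\infty$ to $-\infty$. Call its zero $z_k$. The minimum in (4) equals $f_+$ to the left of $z_k$ and $f_-$ to the right. This gap therefore contributes
$$
\sum_{j>k}\ln\frac{p_j-p_k}{p_j-z_k}+\sum_{j\le k}\ln\frac{p_{k+1}-p_j}{z_k-p_j}.
$$
Summing over $k$, the integral is the logarithm of
$$\frac{\prod_{j<k}(p_k-p_j)^2}{\prod_{k<m}|\chi(z_k)|}.$$
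The numerator is $\prod_j|\chi'(p_j)|$. Since $\chi'(x)=m\prod_{k<m}(x-z_k)$, it equals $m^m\prod_{k<m}|\chi(z_k)|$. This proves (4).

Next we discretize. If $j\ne p$ are integers and $|x-j|<1/2$, then $|x-p|\ge|j-p|/2$. Consider the contribution to (4) of the unit interval centered at $j$.

- If $j\notin P$, it is at most $2\min\{f_-(j),f_+(j)\}$. When $\tau_j>h$, every pair $(j,p)$ with $j<p\in P$ is an inversion. When $\tau_j<h$, every pair $(p,j)$ with $j>p\in P$ is an inversion.
- If $j\in P$, it is at most $f_-(j)+f_+(j)$, by using $f_-$ on the left half and $f_+$ on the right half. Every pair within $P$ is an inversion.

Hence $m\ln m\le2\sum1/(k-j)$, where the sum is over inversions $(j,k)$ that meet $P$. Each of these has $\tau_k\le h$, so $\gamma^h\le v(j,k)$. A pair meets at most two level sets. Multiplying by $\gamma^h$ and summing over $h$ finishes the proof. ∎

### B.3 Main Regret Lemma and Proof of Theorem 4.1

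**Lemma B.3.** Fix $N\ge1$ and $\theta\in(0,1]$. There are weights $K(i,t)\ge0$ for $i<t$, depending only on $N,H,\theta$ and nondecreasing in $i$, such that
$$
\sum_{t>i}K(i,t)\le\frac{c\,\omega_N}{\theta},\qquad 0<K(t-1,t)\le\frac c\theta\cdot\frac{NH}{t+NH},
$$
and such that every sequence $\tau_1,\dots,\tau_T$ satisfies
$$
W\le(1+\theta)NH+2\sum_{i<t\le T}K(i,t)\,v(i,t).
$$

*Proof.* Let $n=\lceil8NH/\theta\rceil$. Partition the positive integers into consecutive epochs $E_0,E_1,\dots$ with $|E_k|=n2^k$, and put $E_{-1}=\emptyset$. For $t\in E_k$ and $i<t$, define
$$
K(i,t)=\frac{4\cdot\mathbf 1\{i\in E_{k-1}\cup E_k\}}{n2^k}+\frac{12\cdot\mathbf 1\{i\in E_k\}}{\ln(N+1)\,(t-i+2^k)} .
$$

*Bounds on the weights.* These weights are nondecreasing in $i$. For fixed $i$, their sum over $t$ is at most $8+12\ln(n+1)/\ln(N+1)$. This is at most $c\,\omega_N/\theta$, because $n+1\le10NH/\theta$.

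For $t\in E_k$ we have $t+n\le n2^{k+1}$. Therefore $K(t-1,t)\le18\cdot2^{-k}\le36n/(t+n)$, which gives the second bound.

*Splitting an epoch.* Extend the sequence by $\tau_t=\infty$ for $t>T$, and let $W_k=\sum_{t\in E_k}x_t$. Set $y_0=1$, and $y_k=2W_{k-1}/|E_{k-1}|$ for $k\ge1$. We treat the terms of $W_k$ above and below $y_k$ separately.

*Terms with $x_t>y_k$.* There are none when $k=0$. When $k\ge1$, at least half of the indices $i\in E_{k-1}$ have $x_i\le y_k$, and each of these has $v(i,t)=x_t$. Hence
$$x_t\le\frac4{n2^k}\sum_{i\in E_{k-1}}v(i,t).$$

*Terms with $x_t\le y_k$.* Divide $E_k$ into $n$ consecutive cells of length $a=2^k$. Choose one index from each cell, uniformly and independently. Let $m_h$ count the chosen indices with value $h$.

Every integer $m\ge0$ satisfies $m\le N+m\ln m/\ln(N+1)$. Also $\sum_{h:\gamma^h\le y_k}\gamma^h\le Hy_k$. Therefore
$$
\sum_{t\in E_k:\,x_t\le y_k}x_t
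=a\sum_{h:\gamma^h\le y_k}\gamma^h\,\mathbb Em_h
\le aNHy_k+\frac{a}{\ln(N+1)}\,\mathbb E\sum_h\gamma^hm_h\ln m_h .
$$
Apply Lemma B.2 to the chosen subsequence. Indices $i<t$ in cells $j<j'$ are both chosen with probability $a^{-2}$, and they satisfy $t-i+a\le3a(j'-j)$. So the last term is at most
$$
\frac{12}{\ln(N+1)}\sum_{i<t,\ i,t\in E_k}\frac{v(i,t)}{t-i+a}.
$$

*Summing.* The quantity $aNHy_k$ equals $NH$ for $k=0$. For $k\ge1$ it equals $4NHW_{k-1}/n\le\theta W_{k-1}/2$. Adding over all epochs gives
$$W\le NH+\frac\theta2W+\sum_{i<t\le T}K(i,t)v(i,t).$$
The claim follows from $(1-\theta/2)^{-1}\le1+\theta\le2$. ∎

**Proof of Theorem 4.1.** Apply Lemma B.3 to the random times of Lemma B.1 and take expectations. For every sequence of policies, this gives
$$
L_T\le(1+\theta)^2NCH+\frac{512\,\kappa H}{\theta^2}\sum_{i<t\le T}K(i,t)\,l_i(w_t). \tag{5}
$$
Now let $\Delta_i=\Phi_i-\Phi_{i-1}\ge0$. By (1) and the nonnegativity of the regularizers, for every $j<t$,
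$$
\sum_{i=j}^{t-1}l_i(w_t)\le F_{t-1}(w_t)-F_{j-1}(w_t)\le\sum_{i=j}^{t-1}\Delta_i+\xi_t. \tag{6}
$$
Multiply (6) by $K(j,t)-K(j-1,t)\ge0$, where $K(0,t)=0$, and sum over $j$ and $t$. The result is
$$
\begin{aligned}
\sum_{i<t\le T}K(i,t)\,l_i(w_t)
&\le\sum_{i<t\le T}K(i,t)\Delta_i+\sum_{t=2}^TK(t-1,t)\,\xi_t\\
&\le\frac c\theta\left[\omega_N\Phi_T+\sum_{t=2}^T\frac{NH}{t+NH}\xi_t\right].
\end{aligned}\tag{7}
$$
Insert (7) into (5) and replace $\theta$ by $\theta/3$. ∎

**Proof of Corollary 4.2.** Take $N=\theta=1$. Then $\omega_1=\log_2(2H)$ and $\Phi_T\le\sum_tr_t(w_e)$. Finally, $\sum_{t\le T}1/(t+H)\le\ln(1+T/H)$. ∎

### B.4 Proof of Theorem 4.3

For $t\ge2$, let $I_t=\{j_t,\dots,t-1\}$ be a window attaining $\epsilon_t$. Fix a sequence $\tau_1,\dots,\tau_T$. Let $q_t$ be the fraction of indices $i\in I_t$ with $\tau_i\ge\tau_t$, and put $S=\sum_{t\ge2}x_tq_t$. We claim that
$$
W\le(1+\theta)H+12HS/\theta. \tag{8}
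$$

Call $t\ge2$ *light* if $q_t\le1/2$, and *heavy* otherwise. Let $A_h=\{t:\tau_t\le h\}$ and $m_h=|\{t:\tau_t=h\}|$. For a light $t\in A_h$, the set $I_t\cap A_h$ contains at least half of $I_t$. Let $f_{t,h}$ be the fraction of this set that has value exactly $h$. Then $\sum_{h\ge\tau_t}f_{t,h}\le2q_t$.

Fix $\lambda>0$ and a nonempty $A_h$. Walk backward from $\max A_h$ to $\min A_h$, using the following rule at the current index $t$.

- If $t$ is light and $f_{t,h}\le\lambda$, mark all of $I_t\cap A_h$ and move to its smallest element.
- Otherwise, mark the predecessor of $t$ in $A_h$ and move to it.

The marked sets partition $A_h\setminus\{\max A_h\}$. In a set of the first kind, at most a fraction $\lambda$ of the indices have value $h$. Each set of the second kind is a singleton, produced by a heavy index or by a light index with $f_{t,h}>\lambda$. Thus
$$
m_h\le1+\lambda|A_h|+|\{t\in A_h:t\text{ heavy}\}|+\frac1\lambda\sum_{t\in A_h\text{ light}}f_{t,h}.
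$$
Multiply by $\gamma^h$ and sum over $h$. Using $\sum_{h\ge\tau_t}\gamma^h=Hx_t$, we get
$$W\le H+\lambda HW+2HS+2S/\lambda.$$
The choice $\lambda=\theta/(2H)$ gives (8).

For the times of Lemma B.1, part (b) of that lemma gives $\mathbb ES\le128\,\theta^{-2}\kappa H\sum_t\epsilon_t/C$. Take expectations in (8), apply part (a), and replace $\theta$ by $\theta/3$. ∎

### B.5 Proof of Corollary 4.4

*Part (a).* Take $N=1$ and $\theta=1/3$ in (5), which holds for every realized sequence of policies. Fix $t$ and write $\bar K=K(t-1,t)$.

A random variable $X\in[0,1]$ satisfies $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Apply this conditionally to $X=K(i,t)D_w(s)/(C\bar K)$, for each state $s$ sampled in each round $i<t$. For every fixed $w$ this gives
$$
\mathbb E\exp\Big(\frac{M}{C\bar K}\sum_{i<t}K(i,t)\big[\tfrac12l_i(w)-\hat l_i(w)\big]\Big)\le1 .
$$
Sum over $w$ and use Jensen's inequality:
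$$
\mathbb E\sum_{i<t}K(i,t)\,l_i(w_t)\le2\,\mathbb E\sum_{i<t}K(i,t)\,\hat l_i(w_t)+\frac{2C\bar K\ln|\mathcal W|}{M}.
$$
The derivation of (7) used only nonnegativity and (1). It therefore applies to the empirical losses, with $\hat\Phi_T=\min_w\sum_{t\le T}(\hat l_t+r_t)(w)$. Unbiasedness gives $\mathbb E\hat\Phi_T\le\min_w\mathbb EF_T(w)$. Substituting into (5) proves (a).

*Part (b).* Let $Z_t(w)$ be the likelihood ratio of $\pi_w$ to $\pi_e$ on the labels from the first $t$ rounds. Given the past, the square root of each factor from round $i$ has mean $1-l_i(w)$. Hence
$$\sqrt{Z_t(w)}\,\exp\Big(M\sum_{i\le t}l_i(w)\Big)$$
is a nonnegative supermartingale starting at one. By Ville's inequality and a union bound, with probability at least $1-\delta$ it is at most $|\mathcal W|/\delta$ for all $t$ and $w$.

Maximum likelihood gives $Z_{t-1}(w_t)\ge1$. So on this event, (1) holds with $r_t=0$ and $\xi_t=\ln(|\mathcal W|/\delta)/M$. Now apply Corollary 4.2. ∎

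## C Proofs for Sections 3 and 5

In the constructions below $C=1$ and $H\ge2$. In particular, $\gamma\ge1/2$ and $\gamma^H\ge1/4$.

### C.1 Proof of Proposition 3.2

Choose $T\ge1$ and $p\in[0,1]$ with $pT=\kappa HB$. Take $U=T+1$ and $b_{i,u}=\mathbf 1\{i=u\}$. With probability $p$ all exit levels are $0$, and otherwise all are infinite.

By (2), the policy played in a round has loss $p/(\kappa H)+p\gamma$, and every other policy has loss $p/(\kappa H)$. At least one policy is never played. Hence $L_T^*=B$ and $R(T)=p\gamma T=\kappa(H-1)B$. ∎

### C.2 Proof of Theorem 3.1

We first check that, up to universal constants,
$$
\min_{N\ge1}\{N+\beta\omega_N\}\asymp\Lambda(\beta). \tag{9}
$$
With $b=\beta\ln H$, the left side is $\beta+\min_N\{N+b/\ln(N+1)\}$. The choice $N=\lceil\sqrt{2+b}\,\rceil$ gives the upper bound. For the lower bound, either $N>1+b$, or $b/\ln(N+1)\ge b/\ln(2+b)$.

Part (a) now follows from Theorem 4.1 with $\theta=1$, $\xi_t=0$ and $\Phi_T=L_T^*$. For part (b), put $\beta=\kappa B$.

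**Step 1: a realizable instance.** Take one type, $U=T=\lceil H\rceil$, $\tau_u=u-1$ and $b_{i,u}=\mathbf 1\{i=u\}$. Add the expert to the class. By (2), $\pi^t$ has zero loss on the rollouts of $\pi^1,\dots,\pi^{t-1}$, so FTL may play it in round $t$. Then $L_T^*=0$ and
$$R(T)\ge\sum_{t=1}^T\gamma^t\ge H/4.$$

When $H\le100$ we have $\Lambda(\beta)\asymp1+\beta$, so this instance and Proposition 3.2 together prove (b). Assume from now on that $H>100$.

**Step 2: inversions at a random scale.** Fix $N\ge1$. Let $J=\lfloor\log_2H\rfloor$, $T=N2^J$ and $U=T+1$. The type is a pair $(k,a)$. The scale $k$ is uniform on $\{1,2,4,\dots,2^J\}$, and given $k$ the shift $a$ is uniform on $\{0,\dots,k-1\}$. Define
$$
\tau_u=k\left\lfloor\frac{u-1+a}{Nk}\right\rfloor+\big((u-1+a)\bmod k\big).
$$
Apart from the shift, this sequence climbs through the same $k$ levels $N$ times and then moves to the next $k$ levels. Since $\tau_u+1\le2^J+k\le2H$, we have $\mathbb E\gamma^{\tau_u+1}\ge1/16$.

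Let $i<u$ and $d=u-i$. An inversion at $(i,u)$ requires $d<Nk$. It also requires a multiple of $k$ in $(i-1+a,\,u-1+a]$, which has probability at most $d/k$ given $k$.

There are at most $\log_2N+1$ scales in $(d/N,d)$, and the sum of $d/k$ over scales $k\ge d$ is at most $2$. Therefore
$$
\Pr(\tau_u\le\tau_i)\le\nu:=\min\Big\{1,\frac{\log_2N+3}{J+1}\Big\}\le\min\Big\{1,\frac4{\omega_N-1}\Big\}\le\frac5{\omega_N}.
$$

**Step 3: making FTL follow the sequence.** Put $\varepsilon=\nu/(\kappa H)\le1/100$. For $i\ge u$, set $b_{i,u}=1$, so that the loss (2) is at least $1/16$. For $i<u$, choose $b_{i,u}$ so that (2) equals
$$\varepsilon\big(1+\mathbf 1\{i=1\}\,u/U\big).$$
This is possible because the first term of (2) is at most $\varepsilon$, and the coefficient of $b_{i,u}$ is at least $1/16>2\varepsilon$.

Start FTL at $\pi^1$, and suppose it has played $\pi^1,\dots,\pi^{t-1}$, where $2\le t\le U$.

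- A policy $\pi^u$ with $u\ge t$ has cumulative loss $(t-1+u/U)\varepsilon\le t\varepsilon$.
- A policy $\pi^u$ with $u<t$ has cumulative loss at least $(t-2)\varepsilon+1/16>t\varepsilon$.

So $\pi^t$ is the unique leader. After $T$ rounds,
$$
L_T^*=(T+1)\varepsilon\le\frac{10N}{\kappa\,\omega_N},\qquad
R(T)\ge\frac T{16}-\frac T{50}\ge\frac{NH}{50}. \tag{10}
$$

**Step 4: choosing the instance.** Let $N_0$ be the least positive integer with $10N_0/\omega_{N_0}>\beta$. Then $N_0+\beta\omega_{N_0}\le11N_0$, so (9) gives $\Lambda(\beta)\le cN_0$.

If $N_0=1$, use the instance of Step 1. Otherwise use (10) with $N=N_0-1$. The minimality of $N_0$ gives $L_T^*\le B$, and $R(T)\ge N_0H/100$. ∎

### C.3 Proof of Proposition 5.1

Let $A=\kappa H^2\xi/4$. Take $U=T$ and $b_{i,u}=\mathbf 1\{i=u\}$, and add the expert to the class.

Each power of four $z\in[1+2A,T]$ is a type with probability $A/z$. These probabilities sum to less than $2/3$. The remaining mass goes to a type whose exit levels are all infinite. For the other types, set
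$$
\tau_u(z)=\begin{cases}\lfloor H\sqrt{u/z}\rfloor,&u\le z,\\ \infty,&u>z.\end{cases}
$$

Play $\pi^t$ in round $t$. If $i<t\le z$ and $\tau_i(z)\ge\tau_t(z)$, then $\sqrt t-\sqrt i<\sqrt z/H$, and hence $t-i<2\sqrt{tz}/H$. Summing (2) over $i$ and over the types $z\ge t$,
$$
\sum_{i<t}l_i(w_t)\le\frac1{\kappa H}\sum_{z\ge t}\frac Az\cdot\frac{2\sqrt{tz}}H\le\frac{4A}{\kappa H^2}=\xi .
$$
So this is a run of FTL with tolerance $\xi$, and $L_T^*=0$.

Type $z$ contributes at least $(A/z)\gamma^{H+1}\ge A/(8z)$ to the loss in each of the first $z$ rounds, hence at least $A/8$ in total. There are at least $\lfloor\log_4(T/(1+2A))\rfloor$ such types, which proves the bound. ∎
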